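# EXACT IMPLEMENTATION OF STATIONARY POLICIES BY CONTROLLERS THAT FORGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite Markov decision process is considered in which the possible transitions are known but their probabilities $\theta$ are not, and a stationary policy $g_\theta$ is prescribed for each $\theta$. The problem is to reproduce exactly the long-run state-action frequencies of $g_\theta$, for all $\theta$, with one time-invariant controller that has countable memory and a positive recurrent closed loop. This is shown to be possible if and only if the policies all use the same state-action pairs, depend only on the transition probabilities of these pairs, and are differences of lower semicontinuous functions of them. On compact subsets of an open parameter set, the controller can regenerate with tail $n^{-1-s/2}$ exactly when $g$ is of class $C^s$ ($s$ not an integer), and with exponential tail exactly when $g$ is analytic. For $s>3$ it follows a parameter moving in such a compact set, with a cumulative error in the expected frequencies of the order of one plus the total variation of the parameter, whatever the horizon. For every $s<3$ there is an example where no policy does so. In constrained problems, knowing a nondegenerate optimal basis is therefore enough for exact optimality without vanishing gains.

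## 1. INTRODUCTION:

Let a Markov decision process (MDP) be evaluated through the long-run average cost

$$J(\pi):=\limsup_{n\to\infty}\frac1n E^\pi\sum_{i=1}^n c(X_i,U_i). \tag{1.1}$$

Analysis usually singles out a Markov stationary policy $g_\theta$ which depends on the transition probabilities $\theta$, and so cannot be run when they are unknown. Makowski and Shwartz [11] call *implementation problem* the search for an on-line algorithm $\alpha$ with $J(\alpha)=J(g_\theta)$. Their main example is a constrained MDP, whose optimal policy randomizes between two known policies with an unknown bias. The general-purpose solutions are of two kinds, and each has a defect.

**(D1):** Schemes with *vanishing gains* include Certainty Equivalence [1, 12] and recent learning algorithms for constrained MDP's [19]. They are exact in the limit. However, they keep all their data, and react ever more slowly to a change in the model.

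**(D2):** Schemes with *constant gains* stay alert, but their stationary regime is in general biased. Extrapolation raises the order of this bias as a function of the gain [5, 8].

One of the schemes reviewed in [11] escapes both defects. The steering policy of Ross [16] switches between two policies according to the sign of the accumulated excess of the cost over a given value. It needs neither a clock nor a gain, and it meets that value exactly. It relies, however, on the target being known, so that the error can be observed. This suggests the question studied here: *which families $g_\theta$ can be implemented exactly by a time-invariant controller whose closed loop is positive recurrent, and which therefore discards its whole past at a positive rate?*

A complete answer is given for finite state and action sets, with the possible transitions known. The controller must be told which state-action pairs to use, and the policy may depend only on their transition probabilities. Beyond that, continuity in $\theta$ is more than enough (Theorem 3.1). On compact subsets of an open parameter set, the possible speed of forgetting is determined by the smoothness of $\theta\mapsto g_\theta$ (Theorem 3.2).

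On such compact sets, more than three derivatives also give a tracking error, for the expected frequencies, which is bounded in terms of the total variation $\Delta$ of the parameter and does not grow with the horizon $N$ (Theorem 5.1). By contrast, a regret of order $\Delta^{1/3}N^{2/3}$ is unavoidable in general nonstationary problems, where the best action changes [3]. The exponent three cannot be lowered, and the set of pairs must be fixed, even if all admissible policies are allowed (Theorem 5.2).

The closest mathematical precedent is the theory of *Bernoulli factories*, which turn tosses of a $\theta$-coin into one toss of an $f(\theta)$-coin. Keane and O'Brien [9] characterized the possible functions $f$; see [14] for several parameters. Nacu and Peres [13] related exponential running times to analyticity, and Holtz, Nazarov and Peres [6] related tails of order $n^{-s/2}$ to the class $C^s$. These results guided Theorem 3.2. The control problem differs in that samples are not free: each one is an action, and it distorts the frequencies to be matched. On the other hand, an estimate may be large or negative, since it can be paid out over time. This changes the exponent and admits discontinuous targets.

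The construction feeds unbiased estimates, with a randomized sample size as in [15], to a steering rule for state-action frequencies in the spirit of [2, 16]. Its memory is unbounded, and no attempt is made to optimize constants. Infinite state spaces are not treated.

Section 2 describes the model. Section 3 states the characterizations and proves necessity, and Section 4 constructs the controller. Sections 5 and 6 deal with tracking and with constrained problems.

Throughout, $|\cdot|$ is the Euclidean norm and $I(\cdot)$ an indicator. Positive constants $c$ and $C$ may change from line to line. The class $C^s$ is the local Hölder class, and $\beta:=1+s/2$.

## 2. MODEL AND ASSUMPTIONS:

### The models

The state space $S$ and the action space $U$ are finite, and $X_1=x_0$. A set of possible transitions $(x,u,y)$ is fixed. Let $\mathcal P$ be the set of arrays $\theta=(\theta_{xy}(u))$ of transition probabilities which are positive exactly on this set.

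A *specification* consists of a set $\Theta\subset\mathcal P$ and, for each $\theta$ in $\Theta$, a Markov stationary policy $g_\theta(u|x)$ under which $x_0$ is recurrent. The invariant state-action distribution on the class of $x_0$ is denoted by $\mu_\theta$.

### Controllers

A *controller* has a countable memory, with content $M_n$ at time $n$ and a fixed initial content. It draws $U_n$ from a law determined by $(X_n,M_n)$, and then $M_{n+1}$ from a law determined by $(X_n,M_n,U_n,X_{n+1})$. These laws depend neither on $n$ nor on $\theta$. The closed loop $Z_n:=(X_n,M_n)$ is thus a Markov chain. Define

$$\tau:=\inf\{n\ge1:Z_{n+1}=Z_1\},\qquad F_\theta(x,u):=\sum_{n\ge1}P_\theta[\tau\ge n,\ X_n=x,\ U_n=u]. \tag{2.1}$$

The controller is *stable* at $\theta$ if $E_\theta\tau<\infty$. The state-action frequencies then converge almost surely to $\nu_\theta:=F_\theta/E_\theta\tau$, which satisfies the balance equations

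$$\sum_u\nu(y,u)=\sum_{x,u}\nu(x,u)\,\theta_{xy}(u),\qquad y\in S. \tag{2.2}$$

The controller *implements* $g$ on a set if it is stable and $\nu_\theta=\mu_\theta$ at every point of that set. It then achieves $J(g_\theta)$ for all cost functions at once.

### Conditions on the specification

**(H1):** The support $A$ of $\mu_\theta$ is the same for all $\theta$ in $\Theta$.

**(H2):** The numbers $g_\theta(u|x)$, $(x,u)\in A$, depend on $\theta$ only through the rows $\theta_{x\cdot}(u)$ with $(x,u)\in A$.

Condition (H2) reflects the closed-loop identification obstacle of [4]. Whenever (H1)-(H2) hold, all pairs outside $A$ are deleted. What remains is a model with action sets $A(x)$, in which all states communicate. After one positive entry is dropped from each row, $\theta$ becomes a point of $(0,1)^d$, and $\Theta$ is regarded as a subset of this cube. It is assumed that $d\ge1$, since otherwise nothing is unknown.

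**(H3):** Each function $\theta\mapsto g_\theta(u|x)$ is the difference of two finite, nonnegative, lower semicontinuous functions on $\Theta$.

These are the sums of pointwise absolutely convergent series of continuous functions, studied by Sierpiński [17]. Every continuous specification satisfies (H3).

## 3. IMPLEMENTABLE POLICIES:

**Theorem 3.1.** *For an arbitrary set $\Theta\subset\mathcal P$, some controller implements $g$ on $\Theta$ if and only if (H1)-(H3) hold.*

**Theorem 3.2.** *Assume (H1)-(H2), with $\Theta$ open in $\mathbb R^d$.*

*(i) Let $s>0$ not be an integer. Then $g$ is of class $C^s$ if and only if every compact $K\subset\Theta$ admits an implementation with*

$$\sup_{\theta\in K}P_\theta[\tau>n]=O(n^{-1-s/2}). \tag{3.1}$$

*(ii) The specification is real analytic if and only if every compact $K\subset\Theta$ admits an implementation with $\sup_{\theta\in K}P_\theta[\tau>n]=O(e^{-cn})$ for some $c>0$.*

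Sufficiency is proved in Section 4. Both directions use the following standard fact [18, Chap. VI]. For non-integer $s$, a compactly supported $C^s$ function is a sum $\sum_{j\ge0}\varphi_j$ of smooth functions with

$$\sup|\partial^{\mathbf k}\varphi_j|\le C_{\mathbf k}\,2^{j(|\mathbf k|-s)}\quad\text{for every multi-index }\mathbf k. \tag{3.2}$$

Conversely, a series satisfying (3.2) on a ball has a $C^s$ sum there.

### Necessity in Theorem 3.1

The $n$th term of (2.1) is a combination, with nonnegative coefficients free of $\theta$, of products of $n-1$ transition probabilities. It is therefore positive everywhere on $\mathcal P$ or nowhere, which gives (H1). Only rows indexed by $A$ occur in these products, and

$$g_\theta(u|x)=F_\theta(x,u)\Big/\sum_{u'}F_\theta(x,u'). \tag{3.3}$$

This gives (H2).

Let $f_n\le h_n$ be the partial sums of the numerator and denominator of (3.3). They are nondecreasing sequences of polynomials, and $h_{n_0}>0$ everywhere for some $n_0$. At every point of $\Theta$,

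$$\sum_{n\ge n_0}\Big|\frac{f_{n+1}}{h_{n+1}}-\frac{f_n}{h_n}\Big|\le\frac{2h_\infty}{h_{n_0}}<\infty .$$

Summing the positive and negative parts of these increments separately yields (H3). □

### Necessity in Theorem 3.2

Take for $K$ a closed ball. Each transition probability is a real affine function $p$, bounded below on $K$. For $\theta\in K$ and complex $z$ with $\operatorname{Re}z\in K$,

$$|p(z)|\le p(\theta)\,(1+C|z-\theta|),\qquad |p(z)|\le p(\operatorname{Re}z)\,(1+C|\operatorname{Im}z|^2). \tag{3.4}$$

Under an exponential tail, the first bound makes (2.1) converge uniformly on a complex neighborhood of each interior point. Hence $F_\theta$ is analytic, and so is (3.3).

Under (3.1), let $\varphi_j$ be the sum of the terms of (2.1) with $4^j\le n<4^{j+1}$. Then $0\le\varphi_j\le C2^{-js}$ on $K$. By the second bound, $|\varphi_j(z)|\le C2^{-js}$ whenever $\operatorname{Re}z\in K$ and $|\operatorname{Im}z|\le2^{-j}$. Cauchy's estimates give (3.2) on every smaller ball. Hence $F_\theta$ and (3.3) are of class $C^s$. □

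## 4. IMPLEMENTATIONS:

Assume (H1)-(H2). Three cases are treated together:

- **(a):** (H3) holds, and $\theta$ ranges over $\Theta$.
- **(b):** $\Theta$ is open, $g$ is $C^s$ with $s$ not an integer, and $\theta$ ranges over a compact $K\subset\Theta$.
- **(c):** $\Theta$ is open, $g$ is analytic, and $\theta$ ranges over a compact $K\subset\Theta$.

Constants may depend on $\theta$ in case (a), and are uniform over $K$ otherwise. A random variable is said to have *tail $\psi$* if it exceeds $t$ with probability at most $Ct^{-\beta}$ in case (b), and at most $Ce^{-ct}$ in case (c).

### Unbiased estimates

A *toss* is a vector of $d$ independent Bernoulli variables with means $\theta_1,\dots,\theta_d$. An *estimator* requests $T$ independent tosses sequentially, may use discrete auxiliary randomization, and returns a vector $G\in\mathbb R^A$.

**Lemma 4.1.** *There is an estimator with $E_\theta G=g_\theta$, $\sum_uG(u|x)=1$ and $P_\theta[T=0]\ge1/2$, such that:*

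- *in case (a), $E_\theta[T+|G|]<\infty$;*
- *in case (b), $T$ is chosen in advance and has tail $\psi$, and $|G|\le C(1+T)$ whatever the tosses;*
- *in case (c), $T$ has tail $\psi$ and $G$ is bounded.*

**Proof:** The last two of the three common properties can be arranged afterwards. With probability $1/2$ return $0$ without tossing, and otherwise double the output. Then add a constant to each row $G(\cdot|x)$ to make it sum to one. Neither operation changes the mean.

*A common scheme for (a) and (b).* For a function $r$ on $[0,1]^d$, let $B_nr(\theta)$ be the mean of $r$ evaluated at the average of $n$ tosses. Suppose that $g=\sum_j\varphi_j$, and given integers $n_j$, define

$$r_0:=\varphi_0,\qquad r_{j+1}:=\varphi_{j+1}+(r_j-B_{n_j}r_j). \tag{4.1}$$

The sum telescopes, so $g=\sum_jB_{n_j}r_j$ provided $r_j-B_{n_j}r_j\to0$. The estimator draws $j$ with probability $\pi_j$, makes $n_j$ tosses, and returns $r_j/\pi_j$ evaluated at their average. It is unbiased when it is integrable.

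*Case (a).* A finite nonnegative lower semicontinuous $f$ on $\Theta$ is the increasing limit there of the functions $\inf_{\theta'\in\Theta}(f(\theta')+k|\theta-\theta'|)$, $k=1,2,\dots$, which are continuous on the closed cube. Hence $g=\sum\varphi_j$, with $\varphi_j$ continuous on the cube and $\sum|\varphi_j|<\infty$ on $\Theta$.

Choose $n_j$ successively so that $B_{n_j}$ changes $r_j$ and $|r_j|$ by at most $2^{-j}$, uniformly. Take $\pi_j$ proportional to $2^{-j}/n_j$. Then $ET<\infty$ and

$$E_\theta|G|=\sum_jB_{n_j}|r_j|(\theta)\le\sum_j\big(|\varphi_j(\theta)|+3\cdot2^{-j}\big)<\infty .$$

*Case (b).* Multiply $g$ by a smooth cutoff equal to one on $K$, decompose it as in (3.2), and take $n_j=4^j$. Let $\|r\|_k$ be the largest supremum on the cube of a derivative of order at most $k$, and argue one component at a time.

Differentiating the Bernstein polynomial gives, for $n\ge|\mathbf k|$,

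$$\partial^{\mathbf k}B_nr(\theta)=a\,E\,\partial^{\mathbf k}r(Y/n),\qquad 1-C/n\le a\le1.$$

Here the $Y_i$ are independent, and $Y_i$ is the sum of a binomial $(n-k_i,\theta_i)$ variable and $k_i$ uniform variables on $[0,1]$. Both the mean and the second moment of $Y/n-\theta$ are $O(1/n)$. By Taylor's formula,

$$\|r-B_nr\|_k\le2\|r\|_k,\qquad\|r-B_nr\|_k\le C_k\|r\|_{k+2}/n, \tag{4.2}$$

and these bounds hold for all $n$.

Fix an integer $m$ with $2m\ge s+2$. By (4.1), $r_j$ is the sum over $i\le j$ of the functions obtained by applying $\mathrm{Id}-B_{n_i},\dots,\mathrm{Id}-B_{n_{j-1}}$ in turn to $\varphi_i$. If $j-i\ge m$, use the second bound in (4.2) for the last $m$ operators and the first bound for the others. The $i$th term is then at most

$$C\,2^{j-i}\,4^{-jm}\,2^{i(2m-s)}\le C\,2^{-js}\,2^{-(j-i)}.$$

Each of the at most $m$ remaining terms is bounded by $C2^{-js}$. Thus $\|r_j\|_0\le Cn_j^{-s/2}$, and $\pi_j$ proportional to $n_j^{-\beta}$ has the required properties.

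*Case (c).* Extend $g$ holomorphically to a neighborhood $\Omega\subset\mathbb C^d$ of $K$. Let $z\notin\Omega$ belong to the closed unit polydisc. The real polynomial

$$w\mapsto1-\frac1{4d}\sum_i(w_i-\operatorname{Re}z_i)^2$$

has a larger modulus at $z$ than its maximum modulus on $K$. By rescaling and compactness, there are real polynomials $Q_1,\dots,Q_r$ of degree at most two, including the coordinates, such that $|Q_i|\le q<1$ on $K$ and $\{z:\max_i|Q_i(z)|\le1\}\subset\Omega$.

Oka's extension theorem [7, Section 2.7] states that a function holomorphic near such a polynomial polyhedron equals $\Psi(Q_1,\dots,Q_r)$ on it, with $\Psi$ holomorphic near the closed unit polydisc. Taking real parts of Taylor coefficients gives, on $K$,

$$g=\sum_{\mathbf k}a_{\mathbf k}\prod_iQ_i^{k_i},\qquad\sum_{\mathbf k}|a_{\mathbf k}|\,t^{|\mathbf k|}<\infty\ \text{ for some }t>1.$$

By drawing a monomial at random, two tosses produce a sign with mean $Q_i(\theta)/C_0$, for a constant $C_0\ge1$. Theorem 2 of [13] states that a real analytic function from a closed subinterval of $(0,1)$ into $(0,1)$ can be simulated with an exponentially tailed number of coins. The tail is uniform over the interval, by compactness and the first bound in (3.4). Applied to $p\mapsto\frac12+C_0(p-\frac12)$ on $|p-\frac12|\le q/(2C_0)$, it produces signs with mean $Q_i(\theta)$.

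Now draw $\mathbf k$ with probability proportional to $|a_{\mathbf k}|$. Multiply $k_i$ independent signs of each type $i$, and return this product times $(\sum_{\mathbf l}|a_{\mathbf l}|)\,a_{\mathbf k}/|a_{\mathbf k}|$. The output is bounded and unbiased. The number of tosses is a sum of an exponentially tailed number of exponentially tailed terms, so it has tail $\psi$. □

### Implementation by steering to unbiased estimates

Tosses are obtained from the process itself. Starting in $x_0$, choose actions uniformly in $A(x)$. For $i=1,\dots,d$ in turn, wait for a new use of the pair to which coordinate $i$ belongs, and record whether the corresponding transition occurs. Then wait for $x_0$. The duration of a toss has an exponential tail.

A *call* is one run of the estimator on such tosses. Its duration $\sigma$ has finite mean. In cases (b) and (c) it has tail $\psi$, because $[\sigma>t]$ requires either $T>\eta t$ or that the first $\lfloor\eta t\rfloor$ tosses last more than $t$, which is exponentially unlikely for small $\eta$.

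The controller keeps a vector of *debts* $D\in\mathbb R^A$, initially zero, whose rows sum to zero. Time is divided into *frames*, which begin and end in $x_0$. A frame that begins with debts $D$, of norm $R:=|D|$, proceeds as follows.

**(F1):** For $L$ steps, the action in state $x$ is uniform in $A(x)$ with probability $\epsilon$. Otherwise it is a fixed maximizer of $D(x,\cdot)$.

**(F2):** Uniform actions are used until the state is $x_0$.

**(F3):** Calls are made until all steps of the frame are *settled*, including the steps taken during the calls. A call settles the oldest steps that were unsettled when it began, up to $L'$ of them. To settle a step taken in state $x$ with action $u$ is to add $G(\cdot|x)-I(\cdot=u)$ to row $x$ of the debts. Let $D'$ be the result.

**(F4):** With probability $p:=(2+R)^{-2}$ the controller *restarts*, with zero debts and an empty memory. Otherwise the debts become $D'/(1-p)$.

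Step (F4) is the Russian roulette of Monte Carlo methods. The memory is the record of all observations and discrete random draws since the last restart. It is countable, and $\tau$ is the time to the first restart.

The parameters are chosen as follows.

- In cases (b) and (c), let $\gamma$ be the minimum of $g_\theta(u|x)$ over $K$ and $A$. Take $\epsilon=\gamma/2$, and let $L'=L$ be a large constant.
- In case (a), take $L=\lceil\sqrt R\,\rceil+1$ and $L'=\infty$. The frame opens with $\lceil\sqrt L\,\rceil$ pilot calls, which settle nothing and whose steps belong to the frame. The value of $\epsilon$ is one quarter of the smallest entry of their average output, clipped to $[0,1]$. Here $\gamma$ denotes the smallest entry of $g_\theta$.

### Stability and exactness

The first lemma uses the Fuk-Nagaev truncation argument.

**Lemma 4.2.** *In cases (b) and (c), let $\Phi_k\ge0$, $\xi_k$ and $\zeta_k\ge1$ be adapted sequences, and let $\varrho$ be a stopping time. Assume that $\Phi_0$ has tail $\psi$ and that, on $[k\le\varrho]$,*

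$$\Phi_k-\Phi_{k-1}\le\xi_k,\qquad|\xi_k|\le C\zeta_k,\qquad E[\xi_k\mid\mathcal F_{k-1}]\le-\delta<0,$$

*with $\zeta_k$ having tail $\psi$ conditionally on $\mathcal F_{k-1}$. Then $E\varrho\le E\Phi_0/\delta$, and $\sum_{k\le\varrho}\zeta_k$ has tail $\psi$.*

**Proof:** The first claim follows by summing the drift inequality. For small $a>0$, the variables $\xi_k':=\xi_k+a\zeta_k$ have conditional mean at most $-\delta/2$, and

$$a\sum_{k\le\varrho}\zeta_k\le\Phi_0+\sum_{k\le\varrho}\xi'_k .$$

In case (c), $\exp(\lambda\sum_{i\le k\wedge\varrho}\xi_i')$ is a supermartingale for small $\lambda>0$, and the claim follows.

In case (b), fix $1<r<\min(2,\beta)$ and $\eta>0$ with $2\beta\eta/a<r-1$. The probability that $\xi_k'>\eta t$ for some $k\le\varrho$ is at most $Ct^{-\beta}E\varrho$. Put $\xi_k'':=\min(\xi_k',\eta t)$ and $\lambda:=2\beta\log t/(at)$. Since $e^y\le1+y+|y|^re^{\max(y,0)}$,

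$$E[e^{\lambda\xi_k''}\mid\mathcal F_{k-1}]\le1-\lambda\delta/2+C\lambda^rt^{2\beta\eta/a}\le1$$

for large $t$. Hence $\sum_{k\le\varrho}\xi_k''$ exceeds $at/2$ with probability at most $e^{-\lambda at/2}=t^{-\beta}$. Finally, $P[\Phi_0>at/2]\le Ct^{-\beta}$. □

Let $\zeta$ be the length of a frame. For a constant $b>0$, define

$$\xi:=|D'|-R+2p|D'|-b\,I(\text{restart}). \tag{4.3}$$

**Lemma 4.3.** *There are $b,\delta>0$ such that, for all initial debts,*

$$E\xi\le-\delta L,\qquad E\zeta+E|D'-D|\le CL. \tag{4.4}$$

*In cases (b) and (c) this holds once $L$ is fixed large enough; moreover $\zeta$ has tail $\psi$, and $|\xi|\le C\zeta$.*

**Proof:** *Length of the frame.* In case (a), phase (F3) ends at the first call without tosses, so its mean duration is at most $2E\sigma$. The pilot lasts $O(\sqrt L)$ steps on average.

In cases (b) and (c), take $L\ge4E\sigma$. Let $W$ be the number of unsettled steps, and put $\Phi:=(1+W/L)\,I(W>0)$. A call increases $\Phi$ by at most $\sigma/L-1$ if $W>L$, and by at most $\sigma/L-I(\sigma=0)$ otherwise. Both quantities have mean at most $-1/4$. Apply Lemma 4.2 with $\zeta_k=1+\sigma_k$. It shows that the duration of (F2)-(F3) has tail $\psi$, and a mean bounded independently of $L$.

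Every call takes at least one step, or settles $L$ steps, or is the last one. There are thus at most $2\zeta+1$ calls. As $|G|\le C(1+\sigma)$, it follows that $|D'-D|\le C\zeta$ and $|\xi|\le C\zeta$, with constants depending on $L$.

*Mean change of the debts.* Let $n(x,u)$ count the steps of the frame taken with the pair $(x,u)$, and let $n(x):=\sum_un(x,u)$. The steps settled by a call are determined before it begins, and its output is unbiased. Consequently $E|D'-D|\le(1+E|G|)E\zeta$, and

$$E[D'(x,u)-D(x,u)]=E[\,g_\theta(u|x)\,n(x)-n(x,u)\,]. \tag{4.5}$$

*Drift.* Suppose $\gamma/8\le\epsilon\le\gamma/2$, and let $\pi$ be the policy used in (F1). Since the rows of $D$ sum to zero,

$$\sum_uD(x,u)\big(g_\theta(u|x)-\pi(u|x)\big)=\sum_u\Big(g_\theta(u|x)-\frac{\epsilon}{|A(x)|}\Big)\Big(D(x,u)-\max_{u'}D(x,u')\Big)\le-\frac\gamma2\max_u|D(x,u)|.$$

Under $\pi$, any state is reached from any other within $|S|-1$ steps with probability bounded below. Thus for $L\ge|S|$ each state is visited at least $cL$ times on average during (F1). By (4.5), this phase contributes at most $-cLR$ to $E\langle D,D'-D\rangle$.

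In cases (b) and (c), the other phases contribute at most $CR$, with $C$ independent of $L$. Fix $L$ so large that the total is at most $-cLR$, with a smaller $c$.

In case (a), the law of large numbers gives $\epsilon\in[\gamma/8,\gamma/2]$ with probability tending to one as $R\to\infty$. The complementary event and the other phases contribute $o(L)R$. The same bound therefore holds for large $R$.

Next, for $R>0$,

$$|D'|-R\le\frac{\langle D,D'-D\rangle}{R}+\min\Big(2|D'-D|,\ \frac{|D'-D|^2}{2R}\Big).$$

The last term has mean $o(L)$ as $R\to\infty$. In cases (b) and (c), this follows from the uniform integrability of $\zeta$. In case (a), let $G_1$ be the first output in (F3). Then $|D'-D|/L$ is at most $1+|G_1|$ plus a term of mean $o(1)$, and $L/R\to0$, so dominated convergence applies.

Also $pE|D'|\to0$. Hence $E\xi\le-\delta L$ for all $R$ above some $R_0$, whatever $b$. For $R\le R_0$, one has $E\xi\le C-b(2+R_0)^{-2}$ and $L$ is bounded, so a large $b$ completes the proof. □

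**Proof of sufficiency in Theorems 3.1 and 3.2:** Let $\Phi_k$ be $b$ plus the norm of the debts after $k$ frames, and set $\Phi_k=0$ once the controller has restarted. Since $p\le1/4$, definition (4.3) gives $\Phi_k-\Phi_{k-1}\le\xi_k$. By (4.4), the sum of the values of $L$ over the frames up to the restart has mean at most $b/\delta$. Therefore $E_\theta\tau<\infty$. In cases (b) and (c), Lemma 4.2 shows that $\tau$ has tail $\psi$.

The debts vanish at both ends of the cycle. The change made in (F4) has conditional mean zero, and conditional absolute mean $2p|D'|$. Together with (4.4), this shows that the sum of the absolute values of all changes in the cycle is integrable. Their means may thus be added, and (4.5) gives

$$g_\theta(u|x)\sum_{u'}F_\theta(x,u')-F_\theta(x,u)=0,\qquad(x,u)\in A.$$

By (2.2), $\nu_\theta$ is then invariant for the irreducible chain induced by $g_\theta$. Hence $\nu_\theta=\mu_\theta$. □

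## 5. A TRACKING RESULT:

The transition at time $n$ is now governed by $\theta_n$, where $\{\theta_n\}$ is a deterministic sequence unknown to the controller. The property of interest is that, for some constant $C$, all $N$ and all pairs $(x,u)$,

$$\Big|\sum_{n=1}^N\Big(P[X_n=x,U_n=u]-\mu_{\theta_n}(x,u)\Big)\Big|\le C\Big(1+\sum_{n<N}|\theta_{n+1}-\theta_n|\Big). \tag{5.1}$$

It implies a bound of the same form on the difference between the expected total cost and $\sum_{n\le N}J(g_{\theta_n})$, for every cost function.

### Smooth specifications

**Theorem 5.1.** *Assume (H1)-(H2), with $\Theta$ open and $g$ of class $C^s$ for some $s>3$. For every compact $K\subset\Theta$, some controller implements $g$ on $K$ and satisfies (5.1) for all sequences in $K$, with the same $C$.*

**Proof:** Take $s$ non-integer and use the controller of case (b), so that $\beta>5/2$. The duration of a toss has a uniform exponential tail for all sequences in $K$, and the bounds of Lemma 4.1(b) hold whatever the outcomes. For large $L$, the bounds $P[\zeta>t]\le Ct^{-\beta}$ and $|\xi|\le C\zeta$ therefore remain valid.

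Set $\theta_n:=\theta_N$ for $n>N$. Let $v_n\le1$ be the maximum norm of $\theta_{n+1}-\theta_n$, and let $\Delta:=\sum_nv_n$. For a frame or a cycle starting at time $n$, write $P'$ for its actual conditional law, and $P$ for its law when the parameter is frozen at $\theta_n$.

*Frames.* Put $\bar v_n:=v_n+\dots+v_{n+m-1}$. The two laws of the first $m$ steps differ by at most $Cm\bar v_n$ in total variation. Under either law, the event $[\zeta>m]$ contributes at most $Cm^{1-\beta}$ to the mean of $\xi$. For a large fixed $m$, (4.4) thus gives

$$E'\xi\le-c+C\bar v_n,\qquad\text{where }\sum_n\bar v_n\le m\Delta. \tag{5.2}$$

*The beginning of a cycle.* Consider a cycle starting at time $n$, with length $\tau$. Put $\omega_t:=v_n+\dots+v_{n+t-1}$, and let $\ell\in[1,\infty]$ be the supremum of the integers $t$ with $t\omega_t^2\le1$.

For $t\le\ell$, let $\Lambda_t$ be the likelihood ratio of $P'$ to $P$ on the first $t$ steps. It is a product of factors with conditional mean one, each within $C\omega_t$ of one. Its $L^q(P)$ norm is therefore bounded for every $q$. Burkholder's inequality then gives $\|\Lambda_t-1\|_q\le C_q\sqrt t\,\omega_t$.

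Choose $q\ge2$ with $\beta':=\beta(1-1/q)>5/2$. If the event $H\subset[\tau\ge t]$ is determined by the first $t\le\ell$ steps, then Hölder's inequality and (3.1) yield

$$P'[H]\le Ct^{-\beta'},\qquad|P'[H]-P[H]|\le Ct^{1/2-\beta'}\omega_t. \tag{5.3}$$

Define

$$\kappa_n:=\sum_{i\ge0}(i+1)^{3/2-\beta'}v_{n+i},$$

so that $\sum_n\kappa_n\le C\Delta$. Interchanging sums gives $\sum_tt^{1/2-\beta'}\omega_t\le C\kappa_n$. If $\ell$ is finite, then $\omega_{\ell+1}>(\ell+1)^{-1/2}$, whence $\ell^{1-\beta'}\le C\kappa_n$.

Call $I(X_i=x,U_i=u)-\mu_{\theta_i}(x,u)$ the *error* at time $i$. In the frozen model, the errors of a cycle have a sum of mean zero. Moreover $\mu$ is Lipschitz on $K$. By (5.3), the $P'$-mean of the sum of the errors over the first $\tau\wedge\ell$ steps has modulus at most

$$C\sum_{t\le\ell}t^{1/2-\beta'}\omega_t+C\ell^{1-\beta}\le C\kappa_n. \tag{5.4}$$

*The rest of the cycle.* Suppose $\ell<\infty$. On $[\tau\ge\ell]$, let $T^*$ be the number of steps up to the end of the frame containing step $\ell$. Either $T^*\le2\ell$, or this frame is longer than $\ell$ and $T^*$ is at most twice its length. By (5.3), the mean number of frames that start within the first $\ell$ steps is bounded. Hence

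$$E'[T^*;\tau\ge\ell]\le2\ell\,P'[\tau\ge\ell]+C\ell^{1-\beta}\le C\kappa_n.$$

At the end of that frame, $\Phi\le b+CT^*$. Sum (5.2) over the later frames of the cycle, whose conditional mean lengths are bounded. This gives

$$E'[\tau;\tau\ge\ell]\le C\kappa_n+C\,E'\sum\bar v_{n'}, \tag{5.5}$$

where $n'$ runs over the starting times of the frames in the cycle.

*Summation.* Add (5.4) and (5.5) over the possible starting times $n\le N$, each weighted by the probability that a cycle starts there. Distinct frames have distinct starting times, so the total is at most $C\Delta$.

It remains to remove the steps taken after time $N$. Those beyond step $\ell$ of their cycle are covered by (5.5). By (5.3), the others have mean number at most $C\sum_{n\le N}(N-n+1)^{1-\beta'}\le C$. □

### Limits on arbitrary policies

The next theorem allows any admissible policy, with a clock and unrestricted memory. Part (ii) uses the moment-matching method of [10].

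**Theorem 5.2.** *(i) If $\mu_\theta$ and $\mu_{\theta'}$ have different supports, no policy satisfies (5.1) for all sequences in $\{\theta,\theta'\}$.*

*(ii) For every $s<3$ there are a specification of class $C^s$ on $\mathcal P$, satisfying (H1)-(H2), and a compact set $K$, such that no policy satisfies (5.1) for all sequences in $K$.*

**Proof:** (i) Suppose $\mu_\theta(x,u)=0<\mu_{\theta'}(x,u)$. Under the constant sequence $\theta$, (5.1) says that the expected total number of uses of $(x,u)$ is finite. Now switch to $\theta'$ at time $n$. Over the next $t$ steps, probabilities are multiplied by at most $C^t$. The expected number of uses of $(x,u)$ in these steps therefore tends to zero as $n\to\infty$. Applying (5.1) at both ends of the interval bounds $t\mu_{\theta'}(x,u)$ independently of $t$, a contradiction.

(ii) It suffices to treat $2<s<3$. Take $S=U=\{0,1\}$, with all transitions possible, and

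$$g_\theta(1|x):=\tfrac14+\max\big(\theta_{01}(0)-\tfrac12,\,0\big)^s.$$

Let $K$ consist of the models in which the next state is Bernoulli with mean $\frac12+z$, $|z|\le\frac14$, regardless of the state and action.

Fix $0<\eta<3-s$, and an integer $k$ with $\eta(k+1)/2>s+1$. The function $\max(y,0)^s$ is not a polynomial on $[-1,1]$. Hence there are two probability measures on $[-1,1]$ whose moments agree up to order $k$, but which give this function different integrals.

For small $h$, take $\lceil1/h\rceil$ blocks of $m:=\lceil h^{\eta-2}\rceil$ steps, and let $N$ be their total length. In each block put $z=hy$, where the values $y$ are drawn independently from one of the two measures. Every resulting sequence has total variation bounded independently of $h$. The means of $\sum_{n\le N}g_{\theta_n}(1|x)$ under the two choices differ by $cNh^s$.

The probability of an event concerning the observations of one block is a polynomial in $z$. For complex $z$ its modulus is at most

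$$\big(|\tfrac12+z|+|\tfrac12-z|\big)^m\le e^{2m|z|^2}.$$

Its $j$th coefficient is thus at most $e^2m^{j/2}$. It follows that the two laws of all the observations differ in total variation by at most $Ch^{-1}(h\sqrt m)^{k+1}=o(h^s)$.

For any policy, the two expected numbers of uses of action $1$ then differ by $o(Nh^s)$. So (5.1) would keep $Nh^s$ bounded, whereas $Nh^s\ge h^{s-3+\eta}\to\infty$. □

The case $s=3$ is left open.

## 6. CONSTRAINED AND REGULARIZED PROBLEMS:

### Constrained problems

Consider minimizing the average of a cost $c^0$, subject to bounds $V_1,\dots,V_k$ on the averages of costs $c^1,\dots,c^k$. Every limit point of the expected frequencies of a policy satisfies (2.2). A controller is therefore optimal if $\nu_\theta$ solves the linear program

$$\min\sum c^0\nu\quad\text{over probability vectors $\nu$ satisfying (2.2) and }\sum c^i\nu\le V_i,\ 1\le i\le k. \tag{6.1}$$

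Call *basis* a pair $(A,\Gamma)$ with the following properties. The set $A$ of state-action pairs is closed under the possible transitions, and its states communicate and include $x_0$. The set $\Gamma$ of constraints has $|A|-|S_A|$ elements, where $S_A$ is the set of these states.

Form a square linear system on $\mathbb R^A$ from (2.2) with one equation omitted, the normalization, and the constraints in $\Gamma$ taken with equality. The basis is *nondegenerate optimal* at $\theta$ if this system is nonsingular, and its solution is positive on $A$ and solves (6.1).

**Corollary 6.1.** *For each basis, a single controller is stable and exactly optimal at every $\theta$ where the basis is nondegenerate optimal. For a compact set of such models, it can be chosen to regenerate with exponential tail, or else to satisfy (5.1). Conversely, no controller is stable and solves (6.1) at two models whose programs have no optimal solutions with a common support.*

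**Proof:** By Cramer's rule, the solution of the square system is a rational function of the rows indexed by $A$. This holds on the open set where the system is nonsingular and the solution is positive. Theorems 3.1, 3.2 and 5.1 apply to the associated policy. The converse holds because the support of $\nu_\theta$ does not depend on $\theta$. □

### Regularized problems

No structural knowledge is needed for an unconstrained criterion with an entropy term. Suppose all states communicate. For $\lambda>0$, let $\mu_\theta$ minimize $\sum c\,\nu+\lambda\sum\nu\log\nu$ over the probability vectors satisfying (2.2).

The minimizer is unique. It is strictly positive, because a positive feasible point exists and $t\log t$ has infinite slope at zero. The constraints have constant rank and the Hessian is positive definite, so the implicit function theorem shows that $\mu_\theta$ is analytic on $\mathcal P$.

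By Theorem 3.1, one stable controller is exactly optimal for this criterion in every model of $\mathcal P$. By Theorem 3.2, on any compact subset of $\mathcal P$ this can be achieved by a controller whose regeneration time has an exponential tail.
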